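# Generative Modeling through Deterministic Evolution Equations: The Vanishing-Noise Limit of Cold Diffusion and Inverse Heat Dissipation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cold diffusion and inverse heat dissipation models (IHDM) degrade data by a deterministic evolution equation. We train them with white noise of size $\sigma$, assume exact conditional expectations, and determine what their samplers compute as $\sigma\to0$.

The first result covers a class of semilinear parabolic equations that decay exponentially to an equilibrium, including the damped heat equation and the unforced two-dimensional Navier–Stokes equations. For every compactly supported data law on a Hilbert space, the continuous-time cold sampler converges, as a function of its initial noise, to a block Knothe–Rosenblatt map. This map generates the asymptotic coordinates of the flow autoregressively.

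The second result concerns IHDM with a linear heat flow and sampling noise $\delta$. Suppose the data law is a bounded smooth perturbation of a Gaussian measure that is diagonal in the same basis, and the step size vanishes at a non-resonant rate polynomially slower than $\sigma^2$. Then the output converges to an explicit autoregressive law at inverse temperature $2\sigma^2/\delta^2$, which is the data law exactly when $\delta=\sqrt2\,\sigma$. For data on two opposite points of the first eigenspace, the weights are instead raised to the power $\sigma^2/\delta^2$. Hence no fixed ratio $\delta/\sigma$ makes IHDM consistent for all data.

## 1 Introduction

Score-based generative models [1] rest on the time reversal of a stochastic differential equation. Lim et al. [2] carry this principle to stochastic evolution equations in Hilbert spaces. One of their aims is to cover models whose drift is an image transformation, such as cold diffusion [3] and IHDM [4].

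These two models are not defined by a forward SDE. They degrade a sample $X\sim\mu$ by a deterministic flow $\Phi_t$. Let $U_t=\Phi_t(X)+\sigma W'$ be the degraded sample with a small white noise added, as in [4]. Their samplers run backward in time according to

$$\dot u_t=\mathbb E[\partial_t\Phi_t(X)\mid U_t=u_t],\qquad u^{k}=\mathbb E[\Phi_{kh}(X)\mid U_{(k+1)h}=u^{k+1}]+\delta W^k. \tag{1}$$

For linear $\Phi_t$, the first equation is the continuous-time form of the improved sampler of [3] with least-squares restoration. The second is IHDM with step size $h$.

The premise of both models is that noise can be made negligible. As $\sigma\to0$, however, the initial state collapses to a flat image, and the backward equation is ill posed. It is unclear whether the first sampler has a limit. It is also unclear which law the second one produces, and whether the reverse SPDE of [2] is its continuous-time version, as proposed there.

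**Contributions** We answer these questions for exact conditional expectations.

- For the nonlinear dissipative flows of Assumption A and every compactly supported data law, the noise-to-sample map of the first sampler converges to an explicit triangular transport (Theorem 2.2). The data need not have a density, and their conditional laws need not be continuous.
- For linear flows and a class of Gibbs measures, we identify the continuum limit of IHDM outside resonant step-size scalings (Theorem 3.1). Each frequency is drawn from a tempered conditional law, with a look-ahead fixed by the step size and the spectrum.
- Two-point data are tempered with half that exponent (Theorem 3.2). Thus IHDM is inconsistent for every fixed ratio $\delta/\sigma$ (Corollary 3.3).

## 2 Time-Reversal of Deterministic Evolution Equations

We first describe the degradations and the coordinates that they induce on the data. We then state the vanishing-noise formula.

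### 2.1 Preliminaries: Dissipative Evolution Equations in Hilbert Spaces

**Dissipation Operator and White Noise** Let $\mathcal H$ be an infinite-dimensional separable Hilbert space, and let $A$ be a positive self-adjoint operator with Hilbert–Schmidt inverse. Its distinct eigenvalues are $0<\lambda_1<\lambda_2<\cdots$, with finite-dimensional eigenspaces $E_j$ and projections $\Pi_j$. Write $\|w\|_1=\|A^{1/2}w\|$. White noise on $\mathcal H$ takes values in the completion $\mathcal H_-$ of $\mathcal H$ under $\|A^{-1}\cdot\|$, which is dual to $D(A)$.

**Assumption A.** The set $\mathcal X\subset\mathcal H$ is compact. The maps $\Phi:[0,\infty)\times\mathcal X\to D(A)$ and $N:[0,\infty)\times\mathcal X\to\mathcal H$ are continuous, $\Phi_0$ is injective, and
$$\partial_t\Phi_t(x)=-A\Phi_t(x)+N_t(x).$$
There are $C,\gamma>0$ such that, for all $t\ge0$ and $x,x'\in\mathcal X$,
$$\|A\Phi_t(x)\|+\|N_t(x)\|\le Ce^{-\gamma t},\qquad \|N_t(x)-N_t(x')\|\le Ce^{-\gamma t}\|\Phi_t(x)-\Phi_t(x')\|_1 .$$

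The map $\Phi_0$ is the smallest degradation, at which sampling stops.

**Example 2.1** (Heat dissipation). Let $A=c-\Delta$, with $c>0$ and Neumann conditions on a box of dimension at most three. For any $t_0>0$ and any compact $\mathcal X\subset L^2$, the flow $\Phi_t=e^{-(t_0+t)A}$ satisfies Assumption A with $N=0$.

**Example 2.2** (Navier–Stokes). Let $A$ be the Stokes operator on mean-zero fields on the two-torus. Let $\Phi_t(x)$ be the unforced Navier–Stokes solution from $x$ at time $t_0+t$, with $t_0>0$. Smoothing, exponential decay and backward uniqueness are classical [5]. The nonlinearity satisfies
$$\|B(u,u)-B(u',u')\|\le C(\|Au\|+\|Au'\|)\|u-u'\|_1 .$$
So Assumption A holds for every compact $\mathcal X$.

**Example 2.3** (Nonlinear filters on a grid). Let $F\in C^2(\mathbb R^d;\mathbb R^d)$ have $F(0)=0$ and $DF(0)$ symmetric negative definite. Its flow satisfies Assumption A on compact subsets of the basin of attraction of $0$, after unused coordinates are appended to $\mathbb R^d$.

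**Asymptotic Coordinates** A degradation ranks the features of the data by the speed at which it erases them.

**Proposition 2.1.** *Under Assumption A there are bounded Borel maps $\xi_j:\mathcal X\to E_j$ such that $\xi=(\xi_j)_{j\ge1}$ is injective and*
$$\xi_{<j}(x)=\xi_{<j}(x')\quad\Longrightarrow\quad \lim_{t\to\infty}e^{\lambda_jt}\big(\Phi_t(x)-\Phi_t(x')\big)=\xi_j(x)-\xi_j(x'). \tag{2}$$
*For each $j$, the convergence holds in $\mathcal H$, uniformly over such pairs.*

See Appendix B.1 for the proof.

### 2.2 Cold Sampler and Vanishing-Noise Formula

**Cold Sampler** Let $\mu$ be a probability measure on $\mathcal X$. By Bayes' formula, the law of $X$ given $U_t=u\in\mathcal H_-$ is
$$\pi_t(\mathrm dx\mid u)\propto\exp\Big(\frac{\langle u,\Phi_t(x)\rangle}{\sigma^2}-\frac{\|\Phi_t(x)\|^2}{2\sigma^2}\Big)\mu(\mathrm dx). \tag{3}$$
Put $\mathbf v_t(u)=\int\partial_t\Phi_t(x)\,\pi_t(\mathrm dx\mid u)$. Given a white noise $W$, the sampler and its output are
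$$u_t=\sigma W-\int_t^\infty\mathbf v_s(u_s)\,\mathrm ds,\qquad \widehat X^\sigma=\int x\,\pi_0(\mathrm dx\mid u_0). \tag{4}$$
This equation has a unique solution, and $u_t$ has the law of $U_t$ (Lemma B.2).

**Triangular Transport** Let $\nu$ be a compactly supported law on a Euclidean space $E$. For independent $Y\sim\nu$ and $G\sim\mathcal N(0,I)$, let $m_\nu(a,v)=\mathbb E[Y\mid aY+G=v]$. Define
$$v'(a)=m_\nu(a,v(a)),\qquad v(0)=g,\qquad \mathcal S_\nu(g)=\lim_{a\to\infty}v(a)/a. \tag{5}$$
This is the heat-flow map of Kim and Milman [6]. It is defined almost everywhere and pushes $\mathcal N(0,I)$ to $\nu$ (Lemma B.2). If $\dim E=1$, it is nondecreasing and hence equals the quantile map.

Let $\nu_j(\cdot\mid y)$ be the law of $\xi_j(X)$ given $\xi_{<j}(X)=y$. Define recursively
$$\zeta_j=\mathcal S_{\nu_j(\cdot\mid\zeta_{<j})}(\Pi_jW),\qquad \mathcal T(W)=\xi^{-1}(\zeta_1,\zeta_2,\dots). \tag{6}$$
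The sequence $\zeta$ has the law of $\xi(X)$. A Borel injection between standard Borel spaces has a Borel image and a Borel inverse [7, §15]. So $\mathcal T(W)$ is defined almost surely and has law $\mu$.

**Theorem 2.2** (Vanishing-Noise Formula). *Under Assumption A, for every Borel probability measure $\mu$ on $\mathcal X$,*
$$\lim_{\sigma\to0}\mathbb E\big\|\widehat X^\sigma-\mathcal T(W)\big\|^2=0 .$$

See Appendix B for the proof. The coordinate $\xi_j$ is decided while $e^{-\lambda_jt}$ is comparable to $\sigma$. In a nonlinear flow, the $j$-th mode can then be dominated by terms that are slaved to slower modes and are far larger than $\sigma$. We cancel these terms by subtracting the trajectory of a posterior sample. Every point that enters the comparison has law exactly $\mu$, so Lusin's theorem can replace regularity of the data law.

### 2.3 Applications of Theorem 2.2

#### 2.3.1 Heat Dissipation

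In Example 2.1 we may take $\xi_j(x)=e^{-\lambda_jt_0}\Pi_jx$. The map (5) commutes with positive scalings. Hence $\mathcal T$ depends on $A$ only through its eigenspaces and their order.

On an interval the eigenvalues are simple, with cosine eigenfunctions $\phi_j$. Let $F_j$ be the conditional distribution function of the $j$-th coefficient of the data, and let $F_{\mathcal N}$ be the standard normal one. The limiting coefficients are
$$x_j=F_j^{-1}\big(F_{\mathcal N}(\langle W,\phi_j\rangle)\ \big|\ x_1,\dots,x_{j-1}\big).$$
This is the Knothe–Rosenblatt map [8], that is, exact autoregressive sampling in frequency.

#### 2.3.2 Nonlinear Degradations

In Example 2.2 the first coordinate is, up to an additive constant, $\lim_{t\to\infty} e^{\lambda_1t}\Phi_t(x)$. This is the leading coefficient of the Foias–Saut expansion [9], a nonlinear function of $x$. The limit is therefore autoregressive in nonlinear features. It has law $\mu$ even though the initial state $\sigma W$ tends to zero.

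## 3 Inverse Heat Dissipation Models

In this section $\Phi_t=e^{-(t_0+t)A}$ with $t_0>0$ fixed. The data need not have compact support.

### 3.1 Training and Sampling

IHDM regresses $\Phi_{kh}(X)$ on $U_{(k+1)h}$ and adds fresh noise of size $\delta$ after each prediction. With the optimal predictor (3), its restorations satisfy
$$x^{K+1}=0,\qquad x^k=\int x\ \pi_{kh}\big(\mathrm dx\mid\Phi_{kh}(x^{k+1})+\delta W^k\big),\qquad k=K,\dots,0. \tag{7}$$
The $W^k$ are independent white noises, and the output is $x^0$. We take $Kh\ge\lambda_1^{-1}\log(1/\sigma)$ and keep
$$\alpha=\delta/\sigma\in(0,\infty),\qquad \beta=2/\alpha^2$$
fixed.

### 3.2 Continuum Limits

**Continuous Data** Let $\Lambda=\sum_jc_j\Pi_j$ be trace class, with all $c_j>0$. Let $V:\mathcal H\to\mathbb R$ be bounded, with a bounded Lipschitz gradient. Consider
$$\mu(\mathrm dx)\propto e^{-V(x)}\,\mathcal N(0,\Lambda)(\mathrm dx). \tag{8}$$
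Write $x_j=\Pi_jx$, and let $p_J$ be the Lebesgue density of $(x_1,\dots,x_J)$ under $\mu$.

**Theorem 3.1** (Tempered Autoregression). *Let $\mu$ be as in (8). Let $h,\sigma\to0$ with $\log h/\log\sigma^2\to\kappa\in[0,1)$. Assume that $(1-\kappa)\lambda_i\ne\lambda_j$ for all $i>j$, and put*
$$J(j)=\max\big(\{j\}\cup\{i:(1-\kappa)\lambda_i<\lambda_j\}\big).$$
*Then $x^0$ converges in law on $\mathcal H$ to the measure with conditional densities*
$$q_j(x_j\mid x_{<j})\ \propto\ \int p_{J(j)}(x_1,\dots,x_{J(j)})^{\beta}\,\mathrm dx_{j+1}\cdots\mathrm dx_{J(j)} . \tag{9}$$
*This measure equals $\mu$ if and only if $\delta=\sqrt2\,\sigma$.*

For $\kappa=0$ we have $J(j)=j$, and (9) is ordinary temperature sampling from an autoregressive model. For larger $\kappa$, finer modes are tempered jointly with $x_j$ before being integrated out.

**Discrete Data** Separated data are tempered with a different exponent.

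**Theorem 3.2.** *Let $e\in E_1$ be a unit vector. Let $\mu$ give mass $\theta\in(0,1)$ to $e$ and mass $1-\theta$ to $-e$. As $h,\sigma\to0$ at any relative rate, $x^0$ converges in law to the measure on $\{e,-e\}$ with weights proportional to $\theta^{\beta/2}$ and $(1-\theta)^{\beta/2}$.*

**Corollary 3.3.** *For every fixed $\alpha>0$ there is a data law $\mu$ such that the output of (7) does not converge in law to $\mu$ along any sequence $h,\sigma\to0$.*

See Appendix C for the proofs. A reverse SPDE that realizes the exact time reversal returns the data law. By Corollary 3.3, it cannot be the continuum limit of IHDM for all data, even when the two forward processes have the same mean.

The data (8) require $\alpha=\sqrt2$, whereas unbalanced two-point data require $\alpha=1$. The empirical choice $\alpha\approx1.25$ of [4] lies between these values. We do not claim to derive it.

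## 4 Related Works

Cold diffusion [3] and IHDM [4] were supported mainly by experiments. Hoogeboom and Salimans [10] observe that the marginals of IHDM are those of a Markov diffusion in frequency space, and Lim et al. [2] build a parabolic SPDE around the heat flow. Both papers then use a different sampler. Section 3 concerns the original one.

That a conditional velocity transports the right marginals is the basic identity of flow matching and stochastic interpolants [11, 12], and Lemma B.2 uses that argument. Well-posedness of generative dynamics in Hilbert spaces is studied in [13, 14]. Discretization error for matrix-valued schedules is studied in [15].

The view of diffusion as approximate autoregression in frequency appears in [4, 16]. Gerdes et al. [17] interpolate between the two model classes by designing the schedule. The closest theorem that we know is due to Carlier, Galichon and Santambrogio [18]. Under non-atomicity assumptions, optimal transport maps for increasingly anisotropic quadratic costs on $\mathbb R^d$ converge to the Knothe–Rosenblatt map. Their proof is variational. Theorem 2.2 concerns a flow instead of a minimizer, and allows infinite dimensions, singular data and nonlinear coordinates. Triangular maps in infinite dimensions are studied in [19].

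Proposition 2.1 is classical in spirit. It combines Levinson's dichotomy argument [20] with the Dirichlet quotient of Bardos and Tartar [21], and parallels the normal form of Foias and Saut [9].

The link between noising followed by denoising and a Langevin step is used by Hyvärinen [22]. Beyler and Bach [23] show that smooth and singular data favor different denoising strengths in a single step. Theorems 3.1 and 3.2 exhibit a related conflict for an entire sampler. The averaging method in Appendix C.1 is that of Kurtz [24].

## 5 Limitation and Conclusion

In the settings above, both samplers become autoregressive as the noise vanishes. The continuous-time cold sampler is exact in the limit, while IHDM tempers continuous and discrete data differently.

All results assume exact conditional expectations and give no rates. Theorem 2.2 uses the same noise level in training and initialization, whereas [3] trains without noise. It also needs exponential decay to one equilibrium with a self-adjoint linearization, which excludes an undamped constant mode. Theorem 3.1 uses a uniform grid and does not cover resonant $\kappa$ or $\kappa\ge1$. We report no experiments.

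## A Notation

- $\Pi_{\le m}=\sum_{j\le m}\Pi_j$ and $\Pi_{>m}=I-\Pi_{\le m}$. We set $\lambda_0=0$ and $\Pi_{\le0}=0$.
- Constants $C,c$ do not depend on $\sigma$, $h$, time or data points, unless indicated.
- For $x,x'\in\mathcal X$, put $w(t)=\Phi_t(x)-\Phi_t(x')$ and $b(t)=N_t(x)-N_t(x')$. Then
$$\dot w=-Aw+b,\qquad \|b(t)\|\le Ce^{-\gamma t}\|w(t)\|_1,\qquad \|Aw(t)\|\le C.$$

## B Time-Reversal of Deterministic Evolution Equations

### B.1 Proof of Proposition 2.1

**Lemma B.1.** *For $m\ge0$, all pairs $x,x'$ and $0\le r\le t$,*
$$\|w(r)\|_1\le C_m\big(e^{\lambda_m(t-r)}\|\Pi_{\le m}w(t)\|+e^{-\lambda_{m+1}r}\big). \tag{10}$$
*For each $j\ge1$ there is $c>0$ such that*
$$e^{\lambda_jt}\big(\|\Pi_jw(t)\|+\|b(t)\|\big)\le C_j+C_je^{(\lambda_j-c)t}\|w(t)\|_1 . \tag{11}$$

*Proof.* Let $\omega(r)$ be the bracket in (10). The function $e^{\lambda_mr}\omega(r)$ is nonincreasing, and $e^{\lambda_{m+1}r}\omega(r)$ is nondecreasing. For $s\le r\le t$,
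$$\begin{aligned}w(r)={}&e^{(t-r)A}\Pi_{\le m}w(t)-\int_r^te^{(r'-r)A}\Pi_{\le m}b(r')\,\mathrm dr'\\&+e^{-(r-s)A}\Pi_{>m}w(s)+\int_s^re^{-(r-r')A}\Pi_{>m}b(r')\,\mathrm dr'.\end{aligned}$$
We also have $\|A^{1/2}e^{-\tau A}\Pi_{>m}\|\le(\lambda_{m+1}^{1/2}+\tau^{-1/2})e^{-\lambda_{m+1}\tau}$. Hence the finite number $M=\sup_{[s,t]}\|w\|_1/\omega$ satisfies
$$M\le C_{m,s}+M\sup_{r\ge s}\int_s^\infty C\big(\lambda_{m+1}^{1/2}+|r-r'|^{-1/2}\big)e^{-\gamma r'}\mathrm dr'.$$
Choose $s=s_m$ so that the supremum is at most $1/2$. This gives (10) for $r\ge s_m$. For $r\le s_m$, (10) holds because $\|w\|_1$ is bounded.

For (11), insert (10) with $m=j-1$ into
$$e^{\lambda_jt}\Pi_jw(t)=\Pi_jw(0)+\int_0^te^{\lambda_jr}\Pi_jb(r)\,\mathrm dr. \tag{12}$$
Any $0<c<\min(\gamma,\lambda_j-\lambda_{j-1})$ works. ∎

Write $x\sim_jx'$ if $\|w(t)\|_1=O(e^{-\lambda_{j+1}t})$. Letting $t\to\infty$ in (10) shows that this is equivalent to
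$$\|w(r)\|_1\le C_je^{-\lambda_{j+1}r}\quad\text{for all }r\ge0.$$
So $\sim_j$ is a closed equivalence relation, and $\sim_0$ relates all pairs.

Suppose $x\sim_{j-1}x'$. Then $\|b(t)\|\le Ce^{-(\lambda_j+\gamma)t}$, so (12) converges uniformly to a limit $\eta_j(x,x')\in E_j$. The lower modes satisfy
$$\Pi_{\le j-1}w(t)=-\int_t^\infty e^{(r-t)A}\Pi_{\le j-1}b(r)\,\mathrm dr=O(e^{-(\lambda_j+\gamma)t}).$$
Forward variation of constants gives $\Pi_{>j}w(t)=o(e^{-\lambda_jt})$ uniformly. Thus $e^{\lambda_jt}w(t)\to\eta_j(x,x')$ uniformly.

The function $\eta_j$ is bounded and continuous, and $\eta_j(x,x'')=\eta_j(x,x')+\eta_j(x',x'')$. By (10), it vanishes exactly when $x\sim_jx'$.

A closed equivalence relation on a compact metric space has a Borel selector [7, Theorem 12.16]. Let $\bar x$ be the selected point in the $\sim_{j-1}$ class of $x$, and set $\xi_j(x)=\eta_j(x,\bar x)$. By induction, $x\sim_jx'$ if and only if $\xi_{\le j}(x)=\xi_{\le j}(x')$. This proves (2).

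It remains to prove injectivity. If $x\ne x'$, then $w(0)\ne0$. As long as $w\ne0$, the quotient $Q=\|w\|_1^2/\|w\|^2$ satisfies
$$\tfrac12\dot Q\,\|w\|^2=-\|(A-Q)w\|^2+\langle b,(A-Q)w\rangle\le\tfrac14\|b\|^2\le Ce^{-2\gamma t}Q\|w\|^2 .$$
So $Q$ is bounded. Since $\frac{\mathrm d}{\mathrm dt}\log\|w\|\ge-Q-C\sqrt Q$, the function $w$ never vanishes and decays at most exponentially. Hence $x\not\sim_jx'$ for some $j$. ∎

### B.2 Well-Posedness

**Lemma B.2.** *Equation (4) has a unique solution, and $u_t$ has the law of $U_t$. If $g\sim\mathcal N(0,I)$ in (5), then $\mathcal S_\nu(g)$ exists almost surely, has law $\nu$, and satisfies*
$$\mathbb E\|v(a)/a-\mathcal S_\nu(g)\|\le\sqrt{\dim E}/a. \tag{13}$$

*Proof.* The derivative of $\mathbf v_t$ in a direction $k\in\mathcal H_-$ is the posterior covariance of $\partial_t\Phi_t$ and $\sigma^{-2}\langle k,\Phi_t\rangle$. So $\mathbf v_t$ and its derivative are jointly continuous and bounded by $C_\sigma e^{-\gamma t}$. The ODE therefore has a unique $C^1$ flow $\Psi_{s,t}$ on $\mathcal H_-$, from time $t\le\infty$ to time $s$. For $f\in C_b^1(\mathcal H_-)$,
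$$\frac{\mathrm d}{\mathrm dt}\mathbb Ef(\Psi_{s,t}(U_t))=\mathbb E\Big[D(f\circ\Psi_{s,t})(U_t)\big(\partial_t\Phi_t(X)-\mathbf v_t(U_t)\big)\Big]=0.$$
Comparing $t=s$ with $t\to\infty$ identifies the law of $u_s$.

The same argument shows that $v(a)$ has the law of $aY+G$. Moreover,
$$(v/a)'=-a^{-2}\,\mathbb E[G\mid aY+G=v].$$
The expected norm of this derivative is at most $a^{-2}\sqrt{\dim E}$. Integrating over $[a,\infty)$ gives the remaining claims. ∎

### B.3 Comparison Lemmas

**Lemma B.3.** *Let $Y_\sigma$ and $Y'_\sigma$ both have law $\mu$, with an arbitrary coupling. All limits are in probability as $\sigma\to0$.*

*(a) Let $f,g$ be Borel maps from $\mathcal X$ to separable metric spaces, such that $f(x)=f(x')$ implies $g(x)=g(x')$. If $\operatorname{dist}(f(Y_\sigma),f(Y_\sigma'))\to0$, then the same holds for $g$.*

*(b) Let $t=t_\sigma\to\infty$, and let $w$ correspond to the pair $(Y_\sigma,Y'_\sigma)$. If $e^{\lambda_jt}\|w(t)\|$ is bounded in probability, then*
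$$\xi_{<j}(Y_\sigma)-\xi_{<j}(Y'_\sigma)\to0,\qquad e^{\lambda_jt}\Pi_jw(t)-\xi_j(Y_\sigma)+\xi_j(Y'_\sigma)\to0 .$$

*Proof.* By Lusin's theorem, the maps involved are continuous on a compact set $\mathcal K$ of measure at least $1-\varepsilon$. Both variables lie in $\mathcal K$ with probability at least $1-2\varepsilon$. Part (a) follows from compactness of $\mathcal K^2$.

For (b), it suffices to treat deterministic pairs $(x_n,x_n')\to(x,x')$ in $\mathcal K^2$, with $t_n\to\infty$ and $e^{\lambda_jt_n}\|w_n(t_n)\|\le R$. By (10) with $m=j-1$,
$$\|w_n(r)\|_1\le C_Re^{-\lambda_jr}\qquad(r\le t_n).$$
Hence $x\sim_{j-1}x'$, which gives the first limit. By (12),
$$\big\|e^{\lambda_jt_n}\Pi_jw_n(t_n)-e^{\lambda_jr}\Pi_jw_n(r)\big\|\le C_Re^{-\gamma r}.$$
Let $n\to\infty$ and then $r\to\infty$. The second limit follows from (2) and the continuity of $\xi_j$ on $\mathcal K$. ∎

A *draw at time $t$* is a sample from $\pi_t(\cdot\mid u_t)$. Different draws are conditionally independent given $W$. By Lemma B.2, a draw $Z_t$ has law $\mu$, and
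$$R_t=(u_t-\Phi_t(Z_t))/\sigma$$
is a white noise independent of $Z_t$.

Fix a draw $Z$ at time $s$. For $t\ge s$, let $w_t$ and $b_t$ be the quantities $w(t)$ and $b(t)$ for the pair $(Z_t,Z)$. Let $\mathcal F$ be generated by $(W,Z)$, and put $\rho_t=u_t-\Phi_t(Z)$. Then
$$\rho_t=w_t+\sigma R_t,\qquad \dot\rho_t=\mathbb E[-Aw_t+b_t\mid\mathcal F]. \tag{14}$$

**Lemma B.4.** *Let $\epsilon_t=(\mathbb E\|w_t\|_1^2)^{1/2}$. For small $\sigma$, all $t\ge s\ge0$ and every $m$,*
$$\epsilon_t\le C\sigma^{1/4},\qquad \epsilon_t\le C_m\big(\sigma+e^{-\lambda_{m+1}s}\big).$$

*Proof.* By (14),
$$\Pi_i\rho_t=e^{-\lambda_i(t-s)}\Pi_i\rho_s+\int_s^te^{-\lambda_i(t-r)}\,\mathbb E[\sigma\lambda_i\Pi_iR_r+\Pi_ib_r\mid\mathcal F]\,\mathrm dr .$$
Both $\rho_s/\sigma$ and $R_r$ are white noises. So the terms without $b$ together have $L^2$ norm at most $\sigma\sqrt{\dim E_i}$. Put
$$D_m^2=\sum_{i\le m}\lambda_i\dim E_i\le\lambda_m^3\|A^{-1}\|_{\rm HS}^2 .$$
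Using $w_t=\rho_t-\sigma R_t$ and $\|A^{1/2}e^{-\tau A}\|\le\tau^{-1/2}$, we obtain
$$\big(\mathbb E\|\Pi_{\le m}w_t\|_1^2\big)^{1/2}\le2\sigma D_m+C\int_s^t(t-r)^{-1/2}e^{-\gamma r}\epsilon_r\,\mathrm dr, \tag{15}$$
where $C$ is independent of $m$.

By Hölder's inequality, the integral is at most $C(\int_s^te^{-\gamma r}\epsilon_r^3\,\mathrm dr)^{1/3}$. Gronwall's lemma can therefore be applied to $\epsilon^3$, with constants uniform in $s$ and $t$.

For the first bound, combine (15) with $\|\Pi_{>m}w_t\|_1\le C\lambda_{m+1}^{-1/2}$, choosing $m$ with $\lambda_m\le\sigma^{-1/2}<\lambda_{m+1}$. For the second, combine (15) with (10) at $r=t$. ∎

### B.4 Proof of Theorem 2.2

Let $Z^0$ be a draw at time $0$. We prove by induction on $j$ that
$$\xi_j(Z^0)\to\zeta_j\quad\text{in probability}. \tag{16}$$
Lemma B.3(a), with $f=\xi$ in the product topology and $g$ the identity, then gives $Z^0\to\mathcal T(W)$. The convergence holds in $L^2$ because $\mathcal X$ is bounded. Since $\widehat X^\sigma=\mathbb E[Z^0\mid W]$, the theorem follows.

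Fix $j$ and assume (16) for smaller indices. Constants may now depend on $j$.

**Step 1: A reference trajectory.** Let $Z$ be a draw at time $s=\log(1/\sigma)/(8\lambda_j)$. The first bound of Lemma B.4, applied with reference draw $Z^0$, gives
$$e^{\lambda_js}\big(\mathbb E\|\Phi_s(Z)-\Phi_s(Z^0)\|^2\big)^{1/2}\le C\sigma^{1/8}.$$
By Lemma B.3(b), $\xi_{\le j}(Z)-\xi_{\le j}(Z^0)\to0$. Thus $\xi_{<j}(Z)\to\zeta_{<j}$, and it suffices to prove $\xi_j(Z)\to\zeta_j$.

From now on, $Z$ is the reference draw in (14). The second bound of Lemma B.4, with $\lambda_{m+1}\ge8\lambda_j$, gives
$$\mathbb E\|w_t\|_1^2+\mathbb E\|\Pi_j\rho_t\|^2\le C\sigma^2\qquad(t\ge s). \tag{17}$$

**Step 2: Rescaling.** Fix $a_1>0$. For $0<a\le a_1$, define $t=t(a)$ by $e^{-\lambda_jt}=a\sigma$. For small $\sigma$ we have $t\ge s$. Put
$$v_\sigma(a)=a\,\xi_j(Z)+\sigma^{-1}\Pi_j\rho_t .$$
Then $v_\sigma(0+)=\Pi_jW$, and (14) gives
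$$v_\sigma'(a)=\xi_j(Z)+e^{\lambda_jt}\,\mathbb E\big[\Pi_jw_t-\lambda_j^{-1}\Pi_jb_t\mid\mathcal F\big].$$
By (11) and (17),
$$\mathbb E\|v_\sigma'(a)\|\le C+Ca^{c/\lambda_j-1}, \tag{18}$$
which is integrable on $(0,a_1]$.

Now fix $a$. By (17), $e^{\lambda_jt}\|w_t\|_1$ is bounded in $L^2$. Lemma B.3(b) yields $\xi_{<j}(Z_t)\to\zeta_{<j}$ in probability, and
$$e_\sigma:=e^{\lambda_jt}\Pi_jw_t-\xi_j(Z_t)+\xi_j(Z)\to0\quad\text{in }L^1.$$
Also $e^{\lambda_jt}\,\mathbb E\|b_t\|\le Ce^{-\gamma t}/a\to0$. Therefore
$$v_\sigma'(a)-\mathbb E[\xi_j(Z_t)\mid\mathcal F]\to0\quad\text{in }L^1. \tag{19}$$

**Step 3: The posterior mean.** Write $Y=\xi_{<j}(Z_t)$ and
$$\chi(y)=\mathbb E\big[\sigma^{-1}\Phi_t(X)-a\xi_j(X)\mid\xi_{<j}(X)=y\big].$$
By the uniform convergence in (2),
$$\tilde u:=\sigma^{-1}u_t-\chi(Y)=a\xi_j(Z_t)+R_t+d_\sigma(Z_t),\qquad \operatorname*{ess\,sup}_\mu\|d_\sigma\|\to0 .$$
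Shifting white noise by $d\in\mathcal H$ changes its law by at most $\|d\|$ in total variation. So the law of $(Z_t,\tilde u)$ is within $o(1)$ in total variation of the law obtained by deleting $d_\sigma$.

Under the latter law, the conditional mean of $\xi_j(Z_t)$ given $(Y,\tilde u)$ is
$$M=m_{\nu_j(\cdot\mid Y)}(a,\Pi_j\tilde u).$$
Since $\xi_j$ and $M$ are bounded, $\mathbb E\langle\xi_j(Z_t)-M,\psi(Y,\tilde u)\rangle\to0$ uniformly over measurable $\psi$ with $\|\psi\|\le1$. Equivalently,
$$\mathbb E[\xi_j(Z_t)\mid Y,u_t]-M\to0\quad\text{in }L^1. \tag{20}$$

Let $\nu^*=\nu_j(\cdot\mid\zeta_{<j})$. Apply Lemma B.3(a) to $Z_t$ and $\mathcal T(W)$, with $f=\xi_{<j}$ and $g=\nu_j(\cdot\mid\xi_{<j})$. It shows that $\nu_j(\cdot\mid Y)\to\nu^*$ weakly, in probability. By (14),
$$\Pi_j\tilde u=v_\sigma(a)-ae_\sigma+\Pi_jd_\sigma(Z_t).$$
The function $m_\nu(a,v)$ is bounded and jointly continuous in $(\nu,v)$ for laws $\nu$ on a fixed ball. Also, $v_\sigma(a)$ is bounded in $L^2$. It follows that $M-m_{\nu^*}(a,v_\sigma(a))\to0$ in $L^1$.

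The law of $Z_t$ given $\mathcal F$ depends only on $u_t$. Hence the conditional expectation in (20) equals $\mathbb E[\xi_j(Z_t)\mid Y,\mathcal F]$. Condition on $\mathcal F$, note that $m_{\nu^*}(a,v_\sigma(a))$ is $\mathcal F$-measurable, and use (19). This gives
$$v_\sigma'(a)-m_{\nu^*}(a,v_\sigma(a))\to0\quad\text{in }L^1 .$$

**Step 4: Conclusion.** By (18) and dominated convergence,
$$\mathbb E\int_0^{a_1}\big\|v_\sigma'(a)-m_{\nu^*}(a,v_\sigma(a))\big\|\,\mathrm da\to0 .$$
The derivative of $m_\nu(a,\cdot)$ is $a$ times a posterior covariance, so it is bounded by $Ca_1$. Let $v^*$ solve (5) with $\nu=\nu^*$ and $g=\Pi_jW$. Gronwall's lemma gives $v_\sigma(a_1)\to v^*(a_1)$ in $L^1$.

By (17) and (13),
$$\mathbb E\|\xi_j(Z)-v_\sigma(a_1)/a_1\|\le C/a_1,\qquad \mathbb E\|v^*(a_1)/a_1-\zeta_j\|\le C/a_1 .$$
The second bound uses the independence of $\nu^*$ and $\Pi_jW$. Letting $\sigma\to0$ and then $a_1\to\infty$ proves (16). ∎

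## C Inverse Heat Dissipation Models

### C.1 Proof of Theorem 3.1

We use two standard facts about the finite-dimensional diffusion
$$\mathrm dy=(-y/c+B(y))\,\mathrm ds+\alpha\,\mathrm d\mathcal W,$$
where $B$ is bounded and Lipschitz and $\mathcal W$ is Brownian motion.

1. It has a unique invariant law. Started at $y$, its law at time $s$ is within $C(1+\|y\|^2)e^{-c's}$ of the invariant law in total variation. The constants depend only on $c$, $\alpha$, the dimension and $\|B\|_\infty$. This is Harris' theorem [26], with Lyapunov function $\|y\|^2$ and a minorization from Girsanov's theorem.
2. If $L$ is its generator and a probability measure $\nu$ satisfies $\int Lf\,\mathrm d\nu=0$ for all $f\in C_c^\infty$, then $\nu$ is that invariant law [25, Theorem 4.9.17].

**Step 1: The recursion.** Put
$$a_{i,k}=e^{-\lambda_i(t_0+kh)}/\sigma,\qquad \tau_{i,k}=(c_i^{-1}+a_{i,k}^2)^{-1}.$$
The posterior in (7) is proportional to $e^{-V}\mathcal N(g^k,\sum_i\tau_{i,k}\Pi_i)$, where
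$$g_i^k=\tau_{i,k}\big(a_{i,k}^2x_i^{k+1}+\alpha a_{i,k}W_i^k\big).$$
Let $D^k$ be the posterior mean of $\nabla V$. Gaussian integration by parts gives
$$x_i^k=x_i^{k+1}-\tau_{i,k}\big(x_i^{k+1}/c_i+D_i^k\big)+\alpha\tau_{i,k}a_{i,k}W_i^k . \tag{21}$$

Note that $\tau_{i,k}a_{i,k}^2=1-\tau_{i,k}/c_i$. By induction, $x_i^k$ is the sum of a vector of norm at most $c_i\|\nabla V\|_\infty$ and a centered Gaussian vector of covariance at most $\alpha^2c_iI$. Hence the $x^k$ are tight in $\mathcal H$ and have uniformly bounded moments. For $k<k'$, (21) then gives
$$\mathbb E\|x_i^k-x_i^{k'}\|^4\le C_i(\vartheta^2+\vartheta^4),\qquad \vartheta=\sum_{k\le l<k'}\tau_{i,l}. \tag{22}$$

**Step 2: The window in which $x_j$ freezes.** Fix $j$ and $0<\varepsilon<1<S$, and write $J=J(j)$. Put $s_k=\sum_{l\le k}\tau_{j,l}$. The *window* consists of the steps with $\varepsilon\le s_k\le S$. All of it is visited, because $s_K\ge c/h$.

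Summing geometric series shows that $ha_{j,k}^2$ is bounded above and below on the window. So the window has bounded length in the time $kh$. On it,
$$kh=\frac{1-\kappa+o(1)}{\lambda_j}\log\frac1\sigma,\qquad \log a_{i,k}=\Big(1-(1-\kappa)\frac{\lambda_i}{\lambda_j}+o(1)\Big)\log\frac1\sigma .$$
By non-resonance, uniformly on the window,
$$a_{J,k}\to\infty,\qquad a_{J+1,k}\to0,\qquad \tau_{i,k}/\tau_{i+1,k}\to0\quad(i<J). \tag{23}$$
For $i<j$ we also have $\sum_{l\le k}\tau_{i,l}\le C/(ha_{i,k}^2)\to0$. By (22), $x_{<j}$ changes by $o(1)$ from the start of the window onward. After the window, $x_j$ changes by at most $C\sqrt\varepsilon+o(1)$ in $L^2$.

By (23), the $2$-Wasserstein distance between $\mathcal N(g^k,\sum_i\tau_{i,k}\Pi_i)$ and $\mathcal N(\Pi_{\le J}x^{k+1},\Lambda\Pi_{>J})$ tends to zero in $L^2$. The functions $e^{-V}$ and $e^{-V}\nabla V$ are bounded and Lipschitz, and $e^{-V}$ is bounded below. Thus, for $i\le J$,
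$$x_i^{k+1}/c_i+D_i^k=-\nabla_i\log p_J(x_{\le J}^{k+1})+o(1)\quad\text{in }L^2 .$$

Let $L_i=\beta^{-1}\Delta_i+\nabla_i\log p_J\cdot\nabla_i$. For $j\le i\le J$ and $f\in C_c^\infty(E_1\times\dots\times E_i)$, Taylor's formula gives
$$f(x^k)-f(x^{k+1})=\tau_{i,k}\big(L_if(x^{k+1})+e_k\big)+M_k. \tag{24}$$
Here $\mathbb E|e_k|\to0$ uniformly on the window, and the $M_k$ are martingale differences of variance at most $C\tau_{i,k}$. By (23), the drift and second-order terms of the modes below $i$ are absorbed in $e_k$.

**Step 3: Averaging.** Interpolate $x^k_{\le j}$ linearly in the time $S-s_k$. Let $\Gamma^\sigma$ be the random measure that places mass $\tau_{j,k}$ at $(S-s_k,x^{k+1}_{\le J})$, for each $k$ in the window. The paths and the measures are tight by Step 1. Let $(y,\Gamma)$ be a joint subsequential limit. The marginal of $\Gamma$ in $(s,x_{\le j})$ is Lebesgue measure on the graph of $y$, and $y_{<j}$ is constant.

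Let $i>j$ and let $\psi$ be smooth. Multiply (24) by $\psi(S-s_k)\tau_{j,k}/\tau_{i,k}$ and sum over the window. These weights tend to zero uniformly. They also do so in total variation, since $\tau_{j,k}$ and $\tau_{i,k}$ are monotone and vary by bounded factors.

The left side therefore vanishes in the limit, by summation by parts. The martingale term has variance at most $C\sum_k\tau_{j,k}^2/\tau_{i,k}\to0$. Hence, almost surely,
$$\int\psi(s)\,L_if(x)\,\Gamma(\mathrm ds,\mathrm dx)=0\qquad(j<i\le J). \tag{25}$$

Put $\mathcal Z_i(x_{\le i})=\int p_J^\beta\,\mathrm dx_{i+1}\cdots\mathrm dx_J$. We claim that, for $j\le i\le J$, the law of $(x_{i+1},\dots,x_J)$ given $(s,x_{\le i})$ under $\Gamma$ has density $p_J^\beta/\mathcal Z_i$.

The claim is vacuous for $i=J$. Suppose it holds for some $i>j$. Averaging turns $L_i$ in (25) into
$$\bar L_i=\beta^{-1}\big(\Delta_i+\nabla_i\log\mathcal Z_i\cdot\nabla_i\big).$$
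The drift of $\bar L_i$ is $-x_i/c_i$ plus a Lipschitz function bounded by $\|\nabla V\|_\infty$. Use a countable dense family of product test functions in (25), together with Fact 2. They show that $x_i$ given $(s,x_{<i})$ has density proportional to $\mathcal Z_i$. This is the claim for $i-1$.

Now take $i=j$ in (24) and pass to the limit. By the claim, $y_j$ solves the martingale problem for $\bar L_j$, with $y_{<j}$ frozen. Its invariant density is $q_j(\cdot\mid y_{<j})$.

**Step 4: Conclusion.** Let $F$ be a bounded Lipschitz function of $x_{\le j}$, and put $\bar F(x_{<j})=\int Fq_j\,\mathrm dx_j$. This function is bounded and continuous. Fact 1, the moment bounds and Step 2 give
$$\limsup\big|\mathbb EF(x^0_{\le j})-\mathbb E\bar F(x^0_{<j})\big|\le C\big(e^{-c'(S-\varepsilon)}+\sqrt\varepsilon\big),$$
with constants independent of $S$ and $\varepsilon$. Let $S\to\infty$ and $\varepsilon\to0$. Every limit point of the tight family of laws of $x^0$ has the conditional densities (9), which determine it.

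If $\beta=1$, these are the conditional densities of $\mu$. In general, $q_1$ is within constant factors of the density of $\mathcal N(0,c_1I/\beta)$, while $p_1$ is within constant factors of that of $\mathcal N(0,c_1I)$. So $q_1\ne p_1$ when $\beta\ne1$. ∎

### C.2 Proof of Theorem 3.2

Identify $x^k$ with its coefficient along $e$, and put $\ell=\frac12\log\frac\theta{1-\theta}$. One step of (7) is
$$x'=\tanh y,\qquad y=a^2x+\alpha aG+\ell,\qquad G\sim\mathcal N(0,1).$$
The parameter $a=a_{1,k}$ starts below $1$, grows by the factor $e^{\lambda_1h}$ per step, and ends at $e^{-\lambda_1t_0}/\sigma$.

Fix a large $a_0$, and first consider the steps with $a_0\le a\le h^{-1/4}$. Let $\varphi(x)=e^{-a^2x^2/(2\alpha^2)}$. On $[-1,1]$, this function changes by a factor $1+O(h^{1/2})$ between consecutive steps. Call $x'$ *settled* if $|y|\ge2\log a$. In that case $1-x'^2\le4a^{-4}$.

**Unsettled states.** Given $x$, the density of $y$ is at most $Ca^{-1}\varphi(x)e^{|y|/\alpha^2}$. Splitting the integral at $|y|=1$ gives
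$$\int_{|y|\le2\log a}e^{|y|/\alpha^2}\varphi(\tanh y)\,\mathrm dy\le C/a.$$
Hence
$$\mathbb E[\varphi(x');\,x'\text{ unsettled}\mid x]\le Ca^{-2}\varphi(x).$$
So $\Theta=\mathbb E\varphi(x)/\varphi(1)$ satisfies $\Theta'\le2+\Theta/2$ for large $a_0$ and small $h$. After a number of steps depending only on $a_0$, we have $\Theta\le5$. From then on,
$$\mathbb E[\varphi(x);\,x\text{ unsettled}]\le Ca^{-2}\varphi(1),\qquad \mathbb P(x\text{ unsettled})\le C/a. \tag{26}$$

**Sign changes.** Put
$$q_\pm=\mathbb P\big(G>(a^2\pm\ell)/(\alpha a)\big),\qquad q=q_++q_-.$$
Gaussian tail estimates give $q\asymp\varphi(1)/a$ and
$$q_-/q_+=e^{2\ell/\alpha^2}\big(1+O(a^{-2})\big).$$
From a settled state of sign $\pm$, the sign changes with probability $q_\pm(1+O(a^{-2}))$. From any state $x$, it changes with probability at most $C\varphi(x)$.

Let $P=\mathbb P(x>0)$ and
$$P^*=\frac{\theta^{1/\alpha^2}}{\theta^{1/\alpha^2}+(1-\theta)^{1/\alpha^2}}.$$
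By (26), $P'=P-q_+P+q_-(1-P)+O(q/a)$. Therefore
$$P'-P^*=(1-q)(P-P^*)+O(q/a).$$
As $h\to0$, the sum of $q$ over the steps with $a\in[a_0,2a_0]$ diverges. Hence $|P-P^*|\le C/a_0+o(1)$ at the last step with $a\le h^{-1/4}$. At that step $a\to\infty$, so $x$ is settled with probability tending to one.

**Remaining steps.** If $|x|\ge1/2$, the next state is settled and has the same sign, except with probability $e^{-ca^2}$. The sum of these probabilities over the steps with $a>h^{-1/4}$ is at most $Ch^{-1/2}e^{-ch^{-1/2}}\to0$.

Thus $|x^0|\to1$ in probability, and $\limsup|\mathbb P(x^0>0)-P^*|\le C/a_0$. Let $a_0\to\infty$, and recall that $1/\alpha^2=\beta/2$. ∎

### C.3 Proof of Corollary 3.3

If $\alpha=\sqrt2$, apply Theorem 3.2 with $\theta\ne1/2$.

Otherwise take $\mu=\mathcal N(0,\Lambda)$. Put $q=\tau_{1,k}/c_1$ and $v^*=\alpha^2c_1/2$. By (21), each coordinate of $x_1^k$ is centered Gaussian, with a variance $v$ that evolves by
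$$v'-v^*=(1-q)^2(v-v^*)-v^*q^2 .$$
Fix $q_0>0$. The sequence $q$ decreases during sampling. As $h,\sigma\to0$ at any relative rate, the sum of $q$ over the steps with $q\le q_0$ diverges. So the final variance satisfies $\limsup|v-v^*|\le v^*q_0$. Since $q_0$ is arbitrary, $v\to\alpha^2c_1/2\ne c_1$. ∎
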